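# Learning Descriptive Single-Occurrence Regular Expressions with Arbitrarily Nested Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expression is descriptive of a sample if its language is inclusion-minimal among the languages of its class that contain the sample. Wang and Chen stated that, for a restricted class of expressions with counting (RCsores), a descriptive expression can be found in polynomial time by refining a single-occurrence regular expression (SORE). We show that their algorithm is not descriptive in general, and we solve the refinement problem for a larger class. Given a finite sample S and a descriptive SORE s, our algorithm computes a descriptive single-occurrence expression with arbitrarily nested counters whose language lies in L(s). It takes time 4^w·poly(‖S‖), where w is the largest number of alternatives under an iteration in a SORE equivalent to s. The same result holds for RCsores and for the intermediate class of ECsores. For all three classes the refinement problem is NP-hard, and under the Exponential Time Hypothesis it cannot be solved in time 2^{o(w)}·poly(‖S‖).

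**Keywords:** Schema inference · Regular expressions · Counting · Descriptive generalization · Parameterized complexity

## 1 Introduction

XML Schema describes the children of an element by a regular expression with numerical occurrence constraints. When documents come without a schema, such expressions have to be inferred from positive examples. Neither all regular expressions [7] nor all deterministic ones [2] can be identified from such data. Research has therefore concentrated on subclasses, above all the single-occurrence regular expressions (SOREs) of Bex et al. [3]. Freydenberger and Kötzing [6] gave the polynomial-time algorithm *Soa2Sore*, whose result is descriptive.

SOREs cannot count. Wang and Chen introduced two extensions that can, ECsores [13] and their subclass RCsores [14], with the learners *InfECsore* and *InfRCsore*. The latter is the closest earlier work. It runs *Soa2Sore*, normalizes the result, and replaces iterations by counters. Theorem 3 of [14] states that this takes polynomial time and yields a descriptive RCsore. However, the right scope of a counter is not determined by the two-letter factors of the sample, which are all that *Soa2Sore* sees. We show that the statement fails already on three letters.

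Descriptivity has also been claimed for *InfECsore*, and we do not rely on that claim. In Table 2 of [14], the ECsore reported for ep3 is ((a|b)?(d|e)?c?)^[2,48]. Its language properly contains that of (a|b|c|d|e)^[6,45], which is reported for the same sample.

Our contributions are the following.

- We refine any descriptive SORE of a finite sample to an expression that is descriptive among *all* single-occurrence expressions with counting. The time is 4^w·poly(‖S‖), where w is the width of the SORE (Definition 3). This is polynomial whenever w = O(log ‖S‖), regardless of alphabet size and nesting depth (Theorem 1).
- Within the same time, the algorithm computes descriptive ECsores and descriptive RCsores.
- For each of these classes, refining a descriptive SORE to a descriptive expression is NP-hard, even for words of length at most four. Under the Exponential Time Hypothesis (ETH), our exponent is optimal up to a constant factor (Theorem 2). So the polynomial bound of [14] cannot be recovered for this task unless P = NP.

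Inclusion between single-occurrence expressions with counting is itself intractable unless P = NP [9], and our algorithm never tests it. It specializes a general hypothesis by membership tests, as Shinohara's algorithm does for patterns (see [12]). To analyse iterations we delete the edges from last letters to first letters. This idea comes from the star normal form [4] and is also used in [6].

Section 2 fixes notation and proves the structural lemmas. Section 3 presents the algorithm and its correctness. Section 4 contains the counterexample and the lower bound, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Regular Expressions with Counting

A sample S is a finite set of words, and Σ ≠ ∅ is the set of letters occurring in it. Let ‖S‖ be the sum of |u|+1 over u ∈ S. Let ℓ be the maximum of 2 and the longest word length in S.

Expressions are built from letters by disjunction, concatenation, the option e?, and counters e^[m,n] with 1 ≤ m ≤ n and 2 ≤ n ≤ ∞. The empty word enters only through "?". We write e⁺ for e^[1,∞], and call e *nullable* if ε ∈ L(e). **In all our expressions, each letter occurs at most once.** Membership of a word in L(e) is decidable in polynomial time by dynamic programming over its factors [10].

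The *tree* of an expression has the letters as leaves and the binary operators as inner nodes. Each node v carries a possibly empty chain of unary operators. We use the following notation.

- e_v and b_v are the subexpressions at v with and without this chain, and X_v is their alphabet. We call b_v the *body* of v.
- N_v = L(e_v)∖{ε} and W_v = L(b_v)∖{ε}.
- The *bound* k_v is the product of the upper bounds in the chain, or 1 if the chain has no counter.
- p_v is the product of the bounds on the path from the root to v, inclusive.

A *tower* is a sequence of counters applied one after another. Its *exponents* are the numbers j such that the tower applied to a letter a accepts a^j. Options can be moved out of a chain by (e?)^[m,n] ≡ (e^[1,n])?, and lower bounds can be set to 1 when the body is nullable. Hence

N_v = ⋃_{j∈K_v} (W_v)^j,  (1)

where K_v is the exponent set of a tower whose upper bounds have product k_v. If k_v is finite, then max K_v = k_v. If b_v is nullable, then K_v = {1,…,k_v}.

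At a leaf a we have W_v = {a}. At an inner node, index the two operands by 1 and 2. For a disjunction, W_v = N₁ ∪ N₂. For a concatenation,

W_v = N₁N₂ ∪ (N₂ if e₁ is nullable) ∪ (N₁ if e₂ is nullable).  (2)

To *regroup* an expression is to rewrite it by associativity, commutativity of disjunction, (e?|f) ≡ (e|f)?, and e? ≡ e for nullable e. Regrouping preserves the language.

### 2.2 SORE, #SORE, ECsore and RCsore

**Definition 1.** Every expression as above is a *#SORE*. It is a *SORE* if all its counters are ⁺. It is an *ECsore* [13] if it has no immediately nested counters and no subexpression (e?)? or (e?)^[m,n]. An ECsore is an *RCsore* [14] if it has no subexpression (r₁r₂r₃)^[m,n] in which r₁ and r₃ are nullable and r₂ is e^[m′,n′] or e? for a non-nullable e.

All three factors must be present in the forbidden form, in agreement with Example 2 of [14]. Until the end of Section 3, 𝒞 is one of the classes #SORE, ECsore and RCsore.

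An operand of a concatenation is *dominant* if it is non-nullable and the other operand is nullable. A node is *enclosed* if it ends a downward path with the following properties:

- the first node has bound at least 2, and the intermediate nodes have bound 1;
- every step goes to a dominant operand;
- at least one step goes left and at least one goes right.

Consider two conditions.

- **(E)** Every node carries at most one counter.
- **(R)** Every enclosed node has bound 1.

Every expression *conforms* to the class #SORE. It conforms to ECsore if it satisfies (E), and to RCsore if it satisfies (E) and (R).

**Lemma 1.** *Every member of 𝒞 conforms. Every conforming expression can be converted in polynomial time into an equivalent member of 𝒞. Regrouping preserves conformance.*

*Proof.* ECsores satisfy (E). Conversely, under (E), moving options outward and deleting repeated options gives an ECsore.

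Condition (R) fails exactly when some counted concatenation has just one non-nullable factor, this factor is counted, and it has other factors on both sides. Neither this property nor (E) is affected by regrouping. In an ECsore, this property is the forbidden form with r₂ = e^[m′,n′]. In the remaining forbidden form, the body is a product f₁⋯f_t of nullable factors. It can be rewritten as the two-factor product f₁(f₂⋯f_t)?. ∎

### 2.3 Descriptivity and Width

**Definition 2 ([6]).** An expression r in a class is *descriptive* of a language S if S ⊆ L(r) and no r′ in the class satisfies S ⊆ L(r′) ⊊ L(r).

**Definition 3.** The *width* w of a SORE s is the largest m such that some SORE equivalent to s has a subexpression (g₁|⋯|g_m)⁺. If s has no iteration, then w = 0.

The width is at most the largest number of letters that can directly follow one letter in L(s). For example, (a₁a₂⋯a_n)⁺ has width 1.

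Let G(r) be the set of two-letter factors of the words ⊢u⊣ with u ∈ L(r), where ⊢ and ⊣ are end markers. Let fol(r) be the part of G(r) without markers. We view both as directed graphs. A set of such pairs *defines* the language of all u for which every two-letter factor of ⊢u⊣ is in the set. We use two known facts.

**Fact 1 ([1,3]).** For a SORE s, the set G(s) defines L(s). Hence L(r) ⊆ L(s) if and only if G(r) ⊆ G(s).

**Fact 2 ([6]).** Given a set of pairs, presented as a single-occurrence automaton, *Soa2Sore* returns in polynomial time a SORE that is descriptive of the language defined by the set.

By these facts we can compute a descriptive SORE for S. We can also decide whether a set of pairs defines a SORE language, and find such a SORE if it does.

The usual recursions for nullability, first letters, last letters and fol compute G(r) in polynomial time. They treat all counters alike, because m ≥ 1 and n ≥ 2. Thus G(r) = G(r̂), where r̂ is the SORE obtained by turning every counter into ⁺.

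### 2.4 Admissible Expressions

Fix a descriptive SORE s for S, let w be its width, and put G = G(s). An expression r is *admissible* if S ⊆ L(r) ⊆ L(s). In that case S ⊆ L(r̂) ⊆ L(s), so descriptivity of s gives **G(r) = G**. In particular, r is nullable if and only if s is.

For X ⊆ Σ we define the following from G alone.

- fst(X) is the set of letters of X with a predecessor outside X, and lst(X) is the set of those with a successor outside X. The markers count as outside.
- X is *looped* if lst(X) × fst(X) ⊆ G.
- H_X is the set of nonempty words over X that start in fst(X), end in lst(X), and have all two-letter factors in G.
- E(X) is the graph G ∩ X², with the edges lst(X) × fst(X) deleted if X is looped.

**Lemma 2.** *Let e be a subexpression with alphabet X of an admissible expression r.*

*(a) The first and last letters of e form the sets fst(X) and lst(X).*

*(b) If X is not looped, then G ∩ X² = fol(e) and H_X = L(ê)∖{ε}. If X is looped, then G ∩ X² = fol(e) ∪ (lst(X) × fst(X)) and H_X = L(ê⁺)∖{ε}.*

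*(c) Suppose e′ has the same alphabet, first letters, last letters and nullability as e, and fol(e) ⊆ fol(e′) ⊆ G. Then replacing e by e′ preserves G(r).*

*Proof.* Replace e in r by a fresh letter. The words of L(r) arise by substituting words of L(e) independently for the occurrences of this letter. A letter of X preceded by a symbol outside X must begin such a word. Conversely, the leftmost occurrence may receive any word of L(e). This and the symmetric argument give (a).

A factor in X² either lies within one substituted word or joins two of them. If the latter is possible at all, every pair in lst(X) × fst(X) occurs. With Fact 1 this gives (b). Finally, the factors that do not lie within one substituted word depend only on the first letters, last letters and nullability of e. This gives (c). ∎

By (a), a concatenation with operand alphabets X₁, X₂ and X = X₁ ∪ X₂ obeys the following rule in every admissible expression:

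e₁ is nullable ⇔ fst(X) meets X₂;  e₂ is nullable ⇔ lst(X) meets X₁.  (3)

By (b), E(X_v) ⊆ fol(b_v) for every node v. Also, k_v ≥ 2 implies that X_v is looped.

A *total cut* of E(X) is a partition (X₁,X₂) into nonempty sets such that every letter of X₁ has a path to every letter of X₂, and no edge leads from X₂ to X₁. In a total cut, X₁ is a prefix of every topological order of the strongly connected components. So the total cuts are nested and can be listed in polynomial time. From now on, *component* means weakly connected component.

The *cores* of a node v are the highest nodes at or below v whose body is a letter or a non-nullable concatenation.

**Lemma 3.** *Let v be a node of an admissible expression, and let X = X_v.*

*(a) Suppose b_v is a concatenation, and either X is not looped or b_v is non-nullable. Then the operand alphabets form a total cut of E(X).*

*(b) If X is looped, the components of E(X) are the alphabets of the cores of v. There are at most w of them.*

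*Proof.* (a) No edge of fol(b_v) leads from X₂ to X₁. Given a ∈ X₁ and d ∈ X₂, take a shortest path in fol(e₁) from a to lst(X₁), and a shortest path in fol(e₂) from fst(X₂) to d. One edge of fol(b_v) joins them. If X is not looped, we are done.

Otherwise we check that no edge of this path was deleted. The edges of the first part do not start in lst(X), and those of the second part do not end in fst(X). The joining edge lies in lst(X) × fst(X) only if both operands are nullable.

(b) For a node q, put E°(q) = fol(e_q)∖(lst(X_q) × fst(X_q)). Unary operators do not affect this graph. At a disjunction or a nullable concatenation, it is the disjoint union of the graphs of the operands. At a core it is connected, by the argument for (a). Since E(X) = E°(v), the first claim follows.

Let g₁,…,g_m be the bodies of the cores. Replace e_v by (g₁|⋯|g_m)⁺, with an option if e_v is nullable. By Lemma 2(c), G is preserved. Turning all counters into ⁺ gives a SORE equivalent to s, so m ≤ w. ∎

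### 2.5 Alternation Numbers

Let L(r) be finite. For a ≠ b, let α_r(a,b) be the greatest length of an alternating word abab⋯, starting with a, that is a scattered subword of a word in L(r). Let α_r(a,a) be the greatest number of occurrences of a in a word of L(r). Clearly L(r′) ⊆ L(r) implies α_{r′} ≤ α_r pointwise.

**Lemma 4.** *We have α_r(a,a) = p_a. Let a ≠ b have lowest common ancestor v.*

- *If v is a disjunction, then α_r(a,b) = α_r(b,a) = p_v.*
- *If v is a concatenation with a on the left, then α_r(a,b) = 2p_v and α_r(b,a) = 2p_v − 1.*

*Proof.* For a child q of any node, N_q is the set of nonempty projections onto X_q of the words of that node's body. By (1) and induction from the root, the projection of a word of L(r) onto X_v is a product of at most p_v words of W_v. Moreover, every product of exactly p_v such words occurs as a projection. This settles the case of a leaf.

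At a disjunction, a word of W_v can contain a or b, but not both. At a concatenation, its projection onto {a,b} lies in a\*b\*, and some word contains both letters. The values follow. ∎

The *weight* of a pair a ≠ b is α_r(a,b) + α_r(b,a). It is 2p_v at a disjunction and 4p_v − 1 at a concatenation.

## 3 Inference of Descriptive Expressions

The learner first builds a tree with upper bounds from the root downward, and then chooses the counters from the leaves upward. The terms in Algorithm 1 are defined in the following subsections.

**Algorithm 1.** *Refine*

**Input:** a sample S, a descriptive SORE s for S, and the class 𝒞.
**Output:** a 𝒞-descriptive expression r with L(r) ⊆ L(s).

1. Let P be the frame consisting of the single hole Σ.
2. While P has a hole:
   - Select a hole. If 𝒞 = RCsore and some hole is enclosed, select that one.
   - Apply a feasible move of least rank. Among choice moves of that rank, maximize |B ∪ C|.
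3. Choose the counters of Ex(P) as in Section 3.4.
4. Convert the result into a member of 𝒞 by Lemma 1.

### 3.1 Building Frames

A *frame* is a binary tree whose inner nodes are disjunctions or concatenations and whose leaves are letters or *holes*. A hole is a nonempty set of letters, and the leaves together partition Σ. Every node other than a hole has a finite bound.

An expression *matches* a frame P if its tree, with its bounds, arises from P by replacing each hole X with a subtree over X. The frame is *feasible* if some admissible conforming expression matches it. In a frame, nullability of operands, and hence enclosure, is defined by rule (3).

For a hole X, let h_X be a SORE with alphabet X and L(h_X)∖{ε} = H_X, if one exists. We take it non-nullable if possible. If X is looped, then H_X is closed under concatenation, and we take h_X of the form g⁺. By Fact 2, applied to H_X and to H_X ∪ {ε}, this can be done in polynomial time.

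The expression Ex(P) is obtained from P as follows:

- fill each hole X with h_X;
- turn each bound k ≥ 2 into the counter [1,k];
- put an option on each operand that (3) declares nullable, and on the root if ε ∈ L(s).

We call P *legal* if all h_X exist and Ex(P) is admissible. Legality is decidable in polynomial time by membership tests and Fact 1.

**Lemma 5.** *If an admissible expression r matches P, then P is legal. Moreover, at each node of P other than a hole, a body that is nullable in Ex(P) is nullable in r.*

*Proof.* Let e be the subexpression of r at a hole X. By Lemma 2(b), h_X exists, and it is non-nullable if e is. Replace e by h_X, with an option if e is nullable. At every other node, replace its counters, if any, by [1,k_v], and retain an option if there was one. The language can only grow. Nullability is preserved, and so is G by Lemma 2(c). The resulting expression r° is therefore admissible.

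Compare r° and Ex(P) from the leaves upward. Every subexpression that is nullable in Ex(P) is nullable in r°. By (3), the operands of concatenations are then nullable in both expressions or in neither. By (1) and (2), the two expressions have the same nonempty words at every node. Both accept ε exactly when s does. ∎

Let X be a hole of a legal frame, and let p be the product of the bounds above it. A *move* replaces X by one of the small frames below. A superscript k ≥ 1 denotes the bound of its root, and all other new inner nodes have bound 1.

1. **X = {a}.** The move creates the leaf a with bound k. Its *rank* is k.
2. **|X| ≥ 2 and X is not looped.** There is one move. It creates the top binary operator of h_X, with bound k = 1 and with the operand alphabets X₁, X₂ as holes.
3. **|X| ≥ 2, X is looped, and E(X) is connected.** The moves are (X₁·X₂)^k for the total cuts (X₁,X₂) of E(X). The rank is k.
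4. **X is looped and E(X) is disconnected.** The new holes are unions of components and partition X.
   - A *choice move* is (A·((B|C)·D))^k, where B and C are nonempty and an empty A or D is omitted. Its rank is 2kp.
   - A *sequence move* is (A·D)^k with A and D nonempty. Its rank is 4kp − 1.

A move is *feasible* if the resulting frame is. A move creates at most one enclosed hole. A move of type 4 creates none: every component meets fst(X) and lst(X), so both operands of each new concatenation are nullable.

### 3.2 Testing Feasibility

**Lemma 6.** *Let P be a frame with bounds at most 2ℓ. If 𝒞 = RCsore, assume that P has at most one enclosed hole. Feasibility of P is decidable in time 4^w·poly(‖S‖). It is decidable in polynomial time unless 𝒞 = RCsore and a hole is enclosed. If P is feasible, it is matched by an admissible conforming expression whose bounds inside the holes are at most ℓ.*

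*Proof.* A feasible frame is legal by Lemma 5. Conversely, let P be legal. In each filler h_X, merge stacked iterations and replace ⁺ by [1,ℓ]. The resulting expression is admissible, satisfies (E), and matches P. This settles #SOREs and ECsores.

Now let 𝒞 = RCsore, and suppose first that no hole is enclosed. We claim that P is feasible if and only if it is legal and its enclosed nodes have bound 1. Necessity is clear.

For sufficiency, modify the construction above. Within each filler, first delete iterations at enclosed nodes until none is left. This preserves the language, since (r₁e⁺r₃)⁺ ≡ (r₁er₃)⁺ for nullable r₁ and r₃. Now consider a path of dominant operands that starts at a counted node of P and reaches a hole X. The first and last letters of X are first and last letters of the counted node, so X is looped. The root of its filler is therefore counted, and an enclosing path cannot continue through it. Since X itself is not enclosed, (R) holds.

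Finally, let X be the enclosed hole. In a matching admissible conforming expression, the subexpression at X is non-nullable and has bound 1. Write it as a product of one or more factors by dissolving the concatenations that carry no unary operator.

- If two factors are non-nullable, split the product between them. Neither operand is dominant.
- Otherwise the only non-nullable factor is enclosed. It has bound 1, so it is a letter or a disjunction. Split off the factors on its left, then those on its right, and then create its leaf or its disjunction node.

By Lemma 3, these steps are moves. Hence P is feasible if and only if at most three moves of bound 1, each applied to the current enclosed hole, lead to a feasible frame without enclosed holes. We search all such sequences and discard illegal frames as they arise. Only the last move of a sequence can have type 4. In a legal frame, Lemma 3(b) bounds the number of type 4 moves of bound 1 by 4^w + 2^w. The time bound follows, and the previous case supplies the required expression. ∎

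The initial frame is matched by s, so it is legal and therefore feasible. At every later step, a feasible move with k ≤ ℓ exists: take the top node, at the selected hole, of the expression constructed in Lemma 6. For type 2, this is the top node of h_X. For types 3 and 4, it gives a move by Lemma 3. A move of least rank therefore has k < 2ℓ, and no larger value needs to be tried.

For RCsores, the selection rule ensures that there is never more than one enclosed hole.

### 3.3 Fixing the Tree and the Upper Bounds

The next lemma shows that no smaller admissible language can have a different tree, up to regrouping.

**Lemma 7.** *Let r match the final frame of Algorithm 1. Every admissible conforming expression r′ with L(r′) ⊆ L(r) can be regrouped to match that frame.*

*Proof.* Both languages are finite. Write α = α_r and α′ = α_{r′}, so that α′ ≤ α. We use induction over the moves.

Suppose r′ matches the current frame P. Let v be the node of r′ at the selected hole X, and let k′ = k_v. Let the chosen move have bound k and produce the frame P′.

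**Type 1.** The move with bound k′ is feasible, so k ≤ k′. Also k′p = α′(a,a) ≤ α(a,a) = kp. Hence k′ = k.

**Type 2, with a disjunction.** Since X is not looped, k′ = 1. No edge of G joins X₁ and X₂, so b_v is a disjunction by Lemma 3(a). Dissolve its nested disjunctions of bound 1. Each remaining alternative is a letter, a concatenation or a counted expression, so its graph fol is connected. It therefore lies within X₁ or within X₂, and we regroup accordingly.

**Type 2 with a concatenation, and type 3.** Here (X₁,X₂) is a total cut of E(X). For type 2, this follows from Lemma 3(a) applied to Ex(P). Since E(X) is connected and contained in fol(b_v), the body b_v is a concatenation.

For type 2 we have k′ = k = 1. For type 3, v is its own only core. Its operands then form a total cut and give a feasible move, so k ≤ k′. The two cuts are nested, so there are letters a and d that lie on the left and on the right of both. Then 2k′p = α′(a,d) ≤ α(a,d) = 2kp, and again k′ = k.

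Call the highest nodes strictly below v that are not concatenations of bound 1 the *items*. We claim that no item meets both X₁ and X₂.

- If such an item had bound at least 2, it would contain a ∈ X₁ and d ∈ X₂ with α′(d,a) ≥ 2kp. But α(d,a) = 2kp − 1.
- If it were a disjunction of bound 1, it would contain some a ∈ X₁ and d ∈ X₂ in different operands. Then fol(b_v) would have no path from a to d, although the cut is total.

Paths in fol(b_v) never lead to an earlier item. Hence all items in X₁ precede all items in X₂.

It remains to exclude an optional group that crosses the cut. Regroup b_v as f₁⋯f_t with t ≥ 2, where each f_i is an item or has the form g? for a non-nullable concatenation g. Suppose that such a g, with alphabet Y, meets both sides. A word of g that uses all its items has a factor xy with x ∈ X₁ and y ∈ X₂. Thus x ∈ lst(X₁) and y ∈ fst(X₂).

The admissible expression Ex(P′) has a concatenation over (X₁,X₂). Therefore lst(X₁) × fst(X₂) ⊆ G, and fst(X₂) ⊆ fst(X) whenever fst(X) meets X₂. We deduce that y has a predecessor outside Y.

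- Suppose i > 1, and let c ∈ X₁ be a last letter of f_{i−1}. Since f_i is nullable, c is followed in G by a letter of f_{i+1} if i < t, and c ∈ lst(X) if i = t. In both cases c ∈ lst(X₁), so cy ∈ G.
- Suppose i = 1. Then fst(X) meets the alphabet of f₂, which lies in X₂. So y ∈ fst(X).

Hence y ∈ fst(Y), and symmetrically x ∈ lst(Y). So g has a word starting with y, which lies entirely in X₂, and a word ending with x, which lies entirely in X₁. But g is non-nullable, so some item contributes to all its words. This is a contradiction. Every f_i therefore lies on one side, and r′ can be regrouped to match P′.

**Type 4.** Regard the cores of v as leaves. The inner nodes are then disjunctions and nullable concatenations. Below v, merge each inner node of bound 1 into its parent if the two have the same operator. Call the resulting tree U. Merging changes neither the operator nor the product of bounds at a lowest common ancestor. We consider only pairs of letters from different components.

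Suppose the root of U, or an inner child of the root with bound 1, is a disjunction q. Then r′ can be regrouped to match a choice move of rank ρ′ = 2k′p with B ∪ C = X_q. Otherwise, the root is a concatenation and all its inner children have bound at least 2. Then r′ matches a sequence move of rank ρ′ = 4k′p − 1. In both cases the move is feasible, and by Lemma 4 every pair has weight at least ρ′ in r′.

Let ρ be the rank of the chosen move, so that ρ ≤ ρ′. Call a pair *principal* if it lies in B × C for a chosen choice move, or in A × D for a chosen sequence move. Principal pairs have weight ρ in r, and hence weight at most ρ in r′. Therefore ρ′ = ρ, and all principal pairs have weight exactly ρ in r′. By parity the two moves are of the same kind, and k′ = k.

We use a simple observation. If the letters below an inner node are divided into two nonempty classes, then some pair with one letter in each class has that node as its lowest common ancestor.

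*Sequence move.* All pairs whose lowest common ancestor is below the root weigh at least 4kp. So the root separates every principal pair, and each of its children lies within A or within D. For a ∈ A and d ∈ D we have α′(d,a) ≤ 2kp − 1. Thus the children in A come first, and we can regroup.

*Choice move.* Every principal pair has as its lowest common ancestor a disjunction with product kp. If the root is a disjunction, let q be the root. Otherwise B ∪ C lies below a single child q of the root. This child is an inner node of bound 1, so it is a disjunction.

As noted above, q yields a feasible choice move of rank ρ. Since |B ∪ C| was maximized, X_q = B ∪ C. A child of q that meets both B and C would, by the observation, be a disjunction of bound 1. Such children have been merged away, so each child of q lies within B or within C. Finally, let a ∈ A, b ∈ B and d ∈ D. Both α′(b,a) and α′(d,b) are at most 2kp − 1. Hence A lies to the left of q and D to its right, and r′ can be regrouped to match P′. ∎

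### 3.4 Generating the Expression

Let P be the final frame, and start from Ex(P). Visit the nodes so that children precede parents. At each node v with k_v ≥ 2 and a non-nullable body, consider the towers whose upper bounds have product k_v. For ECsores and RCsores, consider only single counters. Among the towers that keep S in the language when they replace [1,k_v], choose one with the fewest exponents.

The number t(k) of towers with product k satisfies t(1) = 1 and, for k ≥ 2,

t(k) = ∑_{n | k, n ≥ 2} n·t(k/n).

Since ∑_{n≥2} n^{−2} < 1, induction gives t(k) ≤ k³. As k_v < 2ℓ, this stage takes polynomial time.

*Example 1.* Let S = {aa, aaaa} and s = a⁺. The final frame is the leaf a with bound 4. The result is a^[2,4] for ECsores and RCsores. For #SOREs it is (a^[2,2])^[1,2], whose language is exactly S.

**Theorem 1.** *Let 𝒞 be the class of #SOREs, ECsores or RCsores. Let S be a finite sample containing a nonempty word, and let s be a descriptive SORE for S, of width w. In time 4^w·poly(‖S‖), Algorithm 1 returns a 𝒞-descriptive expression r for S with L(r) ⊆ L(s).*

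*Proof.* Each move adds a node to the final tree, so fewer than 2|Σ| moves are made. A step of type 4 has at most 2ℓ(4^w + 2^w) candidates. For RCsores these leave no enclosed hole, so in every class each candidate is tested in polynomial time. The other types have polynomially many candidates, each tested in time 4^w·poly(‖S‖). This proves the time bound.

Let r be the expression after line 3. Changing counters preserves G and nullability, so r is admissible and conforms. Let r′ ∈ 𝒞 satisfy S ⊆ L(r′) ⊆ L(r). We show that L(r′) = L(r).

By Lemma 7, we may assume that r′ and r have the same tree and the same bounds. By (3), the same operands of concatenations are nullable in both. We mark the data of r′ with primes.

At an inner node v, any factorization into words of W_v must cut wherever the word passes from X₂ to X₁. At a disjunction it must also cut wherever the word passes from X₁ to X₂. We call these cuts *forced*.

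**Claim 1.** *W′_v ⊆ W_v and N′_v ⊆ N_v for every node v.*

The second inclusion holds at the root. Assume it at v, put k = k_v, and let u ∈ W′_v. If v is a leaf, then u ∈ W_v trivially. Otherwise form a product of k words of W′_v as follows.

- At a disjunction, alternate u with a nonempty word of the other operand.
- At a concatenation, choose z ∈ N′₁N′₂. Take z^{k−1}u if u starts in X₁, and uz^{k−1} otherwise.

The product lies in N′_v ⊆ N_v, and all its k−1 cuts are forced. By (1) it has a factorization into at most k words of W_v, so u ∈ W_v. Projecting W′_v ⊆ W_v onto the alphabet of a child gives the second inclusion at that child.

**Claim 2.** *If W′_v = W_v and the body of v in r is non-nullable, then K′_v ⊆ K_v.*

By (1) and Claim 1, it suffices to find, for each j, a word of (W_v)^j that lies in no other power of W_v. At a leaf a, take a^j. At an inner node, let z₁ and z₂ be shortest words of N₁ and N₂.

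- At a disjunction, alternate z₁ and z₂ for j factors. The cuts between them are forced, and by minimality neither word splits further.
- At a concatenation, take (z₁z₂)^j. The cuts between the copies are forced. Some operand i is non-nullable, so the projection of every word of W_v onto X_i lies in N_i. Splitting z₁z₂ further would split z_i into several words of N_i, against minimality.

We now show K′_v = K_v in the order in which the nodes were visited. Assume equality at all earlier nodes. Then W′_v = W_v by (1) and (2). If k_v = 1, there is nothing to prove. If the body of v is nullable in r, it is nullable in r′ by Lemma 5, and both sets are {1,…,k_v}.

Otherwise K′_v ⊆ K_v by Claim 2. When v was visited, the earlier nodes had the same exponent sets as in r′, and every later node q had the full set {1,…,k_q}. A tower with exponent set K′_v therefore kept S in the language and was a candidate. The algorithm chose a candidate with the fewest exponents, so K′_v = K_v.

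Thus r′ and r have the same nonempty words. Both are admissible, so they also agree on ε. Line 4 preserves the language. ∎

## 4 Lower Bounds

### 4.1 A Counterexample on Three Letters

Let S_c = L(((a|b)^[1,2] | c)^[1,2]). Define S_a and S_b by giving a and b, respectively, the role of c.

**Proposition 1.** *Suppose a learner determines the tree of its output from the marked two-letter factors of the sample, and afterwards chooses only unary operators. Then, for each of our three classes, its output is not descriptive on at least two of S_a, S_b, S_c.*

*Proof.* Each sample is an RCsore language, so a descriptive expression must define it exactly. In S_c, the pair {a,b} has weight 8 and the other two pairs have weight 4. In a binary tree with three leaves, the two pairs separated by the root have equal weight by Lemma 4. Hence a and b are siblings in every expression for S_c. The corresponding statements hold for S_a and S_b.

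All three samples contain every word of length one or two, and none contains ε. They therefore receive the same tree, which suits at most one of them. ∎

*InfRCsore* is such a learner. It computes a SORE from the single-occurrence automaton of the sample, and its later steps assign bounds to the iterations of that SORE [14, Sects. 3.1–3.4]. So Theorem 3 of [14] does not hold as stated. On S_c, Algorithm 1 first makes the move ({a,b}|{c})², then replaces the hole {a,b} by ({a}|{b})², and returns an expression for exactly S_c.

### 4.2 Hardness of Refining a SORE

**Theorem 2.** *Let 𝒞 be any class of #SOREs that contains all concatenation-free RCsores. Consider the following task: given S and a descriptive SORE s for S, compute a 𝒞-descriptive expression r with L(r) ⊆ L(s). This task is NP-hard under Turing reductions, even if all words of S have length at most four. Under ETH, it cannot be solved in time 2^{o(w)}·poly(‖S‖).*

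*Proof.* Let V be a set with a collection of ordered triples. A partition of V into two nonempty sides is a *good cut* if no triple (x,y,z) *alternates*, that is, has x and z on one side and y on the other. Finding a good cut is a surjective satisfiability problem in the sense of Creignou and Hébrard [5]. We need a reduction of linear size, so we give one directly.

Not-all-equal 3SAT is NP-complete [11]. Under ETH, it has no 2^{o(n)} algorithm for n variables, by sparsification [8] and the standard linear reduction from 3SAT. Given an instance, let V consist of the 2n literals and two new elements t and f. Take the following triples:

- (t,x,f) for every literal x;
- (x,t,¬x) and (x,f,¬x) for every variable x;
- (x,¬y,z) for every clause with literals x, y, z.

By the first group, a good cut separates t from f. Once t and f are separated, that group imposes nothing more. The second group then says that complementary literals lie on different sides. The third says that no clause has all its literals on one side. So a good cut exists exactly when the instance is satisfiable.

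**The sample.** Let V′ = {x′ : x ∈ V} be a copy of V that shares only t′ = t with V, and put Σ = V ∪ V′. The sample S consists of all words of length one or two over Σ, together with

xyz and x′y′z′y′ for every triple (x,y,z).

By Fact 1, s = Σ⁺ is a descriptive SORE for S, where a set of letters stands for their disjunction. Its width is |Σ| = 4n + 3. Both of the following RCsores accept all of S:

r₀ = Σ^[1,4],  r₁ = ((V′)^[1,2] | (V∖{t}))^[1,3].

**If a good cut exists, neither r₀ nor r₁ is descriptive.** Let (A,B) be a good cut with t ∈ A, and let (A′,B′) be its copy. Put

r₀′ = ((A ∪ V′)^[1,2] | B^[1,2])^[1,2],

r₁′ = ((A′)^[1,2] | (B′)^[1,2] | (V∖{t}))^[1,3].

In every triple, y is on the same side as x or as z. So r₀′ accepts each word xyz in two iterations, and r₁′ accepts each word x′y′z′y′ in at most three. Both clearly accept the remaining words of S. Moreover, L(r₀′) ⊊ L(r₀), as witnessed by tft, and L(r₁′) ⊊ L(r₁), as witnessed by tf′tf′.

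**Reading a cut from the output.** Let r be 𝒞-descriptive of S with L(r) ⊆ Σ⁺. Every letter is a word of L(r). By (1) and (2), every letter of X_v is then in W_v, and 1 ∈ K_v, for all nodes v. So every concatenation in r is nullable. A topmost concatenation would make r nullable, and hence r has none. Also, 1 ∈ K_v forces all lower bounds of the tower at v to be 1.

After merging disjunctions of bound 1 into their parents, we obtain

r ≡ (e₁|⋯|e_m)^[1,k] with m ≥ 2.

Let Σ_i be the alphabet of e_i. Each e_i accepts all its letters. If |Σ_i| ≥ 2, then e_i is counted and accepts all words of length two over Σ_i.

Suppose that no Σ_i induces a good cut of V or of V′. We show that L(r) contains L(r₀) or L(r₁). If k ≥ 4, it contains L(r₀). So let k ≤ 3.

If some Σ_i divided V′ into two nonempty parts, some triple would alternate, and its word x′y′z′y′ would need four iterations. Hence V′ lies in a single alphabet, say Σ₁. Since t ∈ Σ₁ and m ≥ 2, the set Σ₁ divides V into two nonempty parts. Some triple alternates, and its word xyz needs three iterations. Thus k = 3 and L(r) ⊇ L(r₁).

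Since r is descriptive, L(r) equals L(r₀) or L(r₁). As shown above, there is then no good cut at all. Consequently, the instance is satisfiable if and only if some Σ_i induces a good cut of V or of V′. This can be checked from r in polynomial time. Since w = 4n + 3, both assertions follow. ∎

## 5 Conclusion

A descriptive SORE of width w can be refined in time 4^w·poly(‖S‖) to a descriptive single-occurrence expression with arbitrarily nested counters, and likewise to a descriptive ECsore or RCsore. Under ETH, the exponent is optimal for this task up to a constant factor. These results correct Theorem 3 of [14] and extend its descriptivity guarantee to the whole single-occurrence class.

The lower bound uses the condition L(r) ⊆ L(s) only to exclude the empty word. It therefore applies to every descriptive learner that does not add ε to a sample lacking it. We leave open whether polynomial time is possible for a learner that may add ε.
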